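# Landscape analysis for shallow neural networks: critical points and spurious valleys of the empirical loss for affine target functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of the loss landscape of a shallow ReLU or leaky ReLU network with a one-dimensional affine target function when the true loss is replaced by the loss on $M$ data points. For arbitrary data and every width $N$, we classify all critical points. Wide networks have about $2^{M-2}$ non-global local minima with distinct predictions, for leaky ReLU as well as for ReLU. We then determine exactly when there is a spurious valley. For ReLU networks of odd width, there never is one. On equally spaced data, the square loss of a ReLU network has a spurious valley if and only if $N+1$ is an odd proper divisor of $M$, and the bottoms of these valleys are saddle points of the true loss. The divisibility condition holds for the $p$-th power loss with $1<p\le2$ and disappears for $p>2$.

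## 1. Introduction

Loss landscapes are often analyzed for the true loss, whereas training takes place on the empirical loss. For smooth models, little is lost in this way. Under regularity and non-degeneracy assumptions, the critical points of the two losses correspond one-to-one and have the same type once the sample is large [11]. This theory does not cover the ReLU activation, and a non-smooth empirical loss can have additional local minima (see [8]).

Affine target functions are one of the few cases in which the true loss is fully understood. Cheridito, Jentzen, and Rossmannek [1] classified its critical points for shallow networks with uniformly distributed scalar input. For ReLU, all non-global local minima consist of dead neurons. For leaky ReLU with a small parameter, there are none. The non-constant saddle points zigzag around the target, and gradient descent avoids most saddle points [2]. The true loss has since been studied for affine targets with cubic activation [7] and for linear targets with two ReLU neurons [15].

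Less is known about the empirical loss in this case. The general constructions of non-global local minima in [19, 6, 3] assume that no affine function fits the data. For general labels, there are criteria for testing a given network or activation region [10, 13, 18], and most activation regions of a wide network contain no non-global local minimum [9]. These results do not list the minima. Spurious valleys, that is, components of sublevel sets without a global minimum, are absent if the width is at least the number of data points [16]. Specially designed data show that this bound cannot be improved by much in general [14].

We ask which parts of the picture in [1] survive if the integral is replaced by a finite sum. Our first result classifies all critical points for every data set and every width, including the points of non-differentiability. A critical network fails to interpolate on certain blocks of consecutive data points, and its error on them is given by an explicit formula. Dead neurons are no longer the only cause of non-global local minima, and leaky ReLU has asymptotically as many of these minima as ReLU.

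Most of them can be left along a path on which the loss does not increase. Our second result identifies those that cannot, and thereby decides whether there is a spurious valley. The answer is not monotone in the width. ReLU networks of odd width have no spurious valley for any data. For every even width $N\le M/2-1$, there is one for an open set of data, although a single neuron suffices to represent the target.

On equally spaced data, the answer is arithmetic. With $1000$ points, the square loss of a ReLU network has a spurious valley exactly for the widths $4$, $24$, and $124$. With $1024$ points, or a prime number of points, it has none at any width. The bottoms of the valleys are the lowest saddle points found in [1]. In contrast, a single leaky ReLU neuron has a spurious valley for a set of grid sizes of density one.

Some of our tools are known. Lemma 2.6 is a version of the criterion of Wu, Şimşek, and Ged [18]. Convexity on activation regions and the merging of neurons appear in [12, 17]. Twice summed residuals are a standard device in convex regression [4]. The alternation of signs along the breakpoints is the discrete counterpart of an argument in [1].

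Section 2 contains the classification of the critical points, Theorem 2.4. Spurious valleys are characterized in Theorem 3.2 in Section 3. Section 4 treats equally spaced data in Theorems 4.1 and 4.2.

## 2. Classification for arbitrary data

### 2.1 Notation and problem description

Fix integers $N\ge1$ and $M\ge2$, data points $x_1<\dots<x_M$, and numbers $\gamma\in[0,1)$ and $p\in(1,\infty)$. The activation is $\rho(z)=\max\{z,\gamma z\}$, so $\gamma=0$ gives the ReLU $z_+$. A network is a vector $\phi=(w,b,v,c)\in\mathbb R^{3N+1}$. Its realization and its loss are

$$f_\phi(x)=c+\sum_{j=1}^Nv_j\,\rho(w_jx+b_j),\qquad \mathcal L(\phi)=\sum_{m=1}^M|f_\phi(x_m)-x_m|^p .$$

The main case is $p=2$. As in [1], a target $\alpha x+\beta$ with $\alpha\neq0$ reduces to the identity through the map $\phi\mapsto(w,b,v/\alpha,(c-\beta)/\alpha)$. Since $x=x_1+\rho(x-x_1)$ on the data, the global minima are the networks with zero loss.

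The $j$-th neuron is *flat* if $v_j=0$. If $w_j\ne0$, its *breakpoint* is $-b_j/w_j$. There it changes the slope of $f_\phi$ by $(1-\gamma)v_j|w_j|$.

Unlike the true loss, $\mathcal L$ need not be differentiable at its local minima. We therefore use the notion of criticality from [18].

**Definition 2.1.** A network is a *critical point* if all one-sided directional derivatives of $\mathcal L$ at it are non-negative. It is a *saddle point* if it is critical but not a local extremum. Local extrema need not be strict.

### 2.2 Patterns and types of hidden neurons

A *block* is a set $B$ of at least two consecutive data points. Its *center* $\mu(B)\in(\min B,\max B)$ is the minimizer of $t\mapsto\sum_{x\in B}|x-t|^p$, and $V(B)$ is the minimal value. For $p=2$, the center is the mean.

**Definition 2.2.** A *pattern* consists of a sign $\sigma\in\{-1,1\}$ and disjoint blocks $B_0,\dots,B_n$, ordered from left to right, such that

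- if $\gamma=0$, then $n\in\{0,2,4,\dots\}$ and $\sigma=1$;
- if $\gamma>0$, then $n\ge1$, $x_1\in B_0$, and $x_M\in B_n$.

Its *gaps* are the open intervals $G_i=(\max B_{i-1},\min B_i)$ for $1\le i\le n$. If $\gamma=0$, then $G_0=(-\infty,\min B_0)$ and $G_{n+1}=(\max B_n,\infty)$ also count as gaps. We write $\sigma_i=\sigma(-1)^{i+1}$ and call it the *orientation* of $G_i$.

Gaps may contain data points. To a pattern we attach the weights

$$e_0=\begin{cases}1&\text{if }\sigma_1=1,\\ \gamma&\text{if }\sigma_1=-1,\end{cases}\qquad e_1=\dots=e_{n-1}=1+\gamma,\qquad e_n=\begin{cases}1&\text{if }\sigma_n=-1,\\ \gamma&\text{if }\sigma_n=1.\end{cases}$$

For ReLU, all weights equal $1$. With $\mu_i=\mu(B_i)$ and $V_i=V(B_i)$, set

$$a_i=\Big(\frac{e_i}{V_i}\Big)^{1/(p-1)},\qquad \lambda=\frac{1-\gamma}{\sum_{i=0}^ne_ia_i},\qquad \ell_i(x)=\sigma_i\lambda a_i(x-\mu_i).\tag{2.1}$$

The *residual of the pattern* is the vector in $\mathbb R^M$ whose $m$-th entry is $\ell_i(x_m)$ if $x_m\in B_i$, and $0$ if $x_m$ lies in no block. The *residual of a network* is $(f_\phi(x_m)-x_m)_{m}$. A network *follows* a pattern if the two residuals agree.

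**Definition 2.3.** Given a pattern, a neuron with $w_j\neq0$ is

- *interior* if its breakpoint lies in a gap of orientation $\operatorname{sign}(w_j)$;
- *marginal* if its breakpoint is an endpoint of a gap of orientation $\operatorname{sign}(w_j)$.

### 2.3 Classification of the critical points

**Theorem 2.4.** *For every $\phi=(w,b,v,c)\in\mathbb R^{3N+1}$, the following hold.*

**(I)** *$\phi$ is not a local maximum.*

**(II)** *$\phi$ is a non-global local minimum if and only if it follows a pattern and each neuron $j$ satisfies one of the following:*

- *(a) it is interior;*
- *(b) it is marginal and $v_jw_j<0$;*
- *(c) $\gamma=0$ and $w_j=0>b_j$.*

**(III)** *$\phi$ is a saddle point if and only if one of the following holds:*

- *(a) $\phi$ follows a pattern, at least one neuron is not as in (II), and every such neuron is flat and either is marginal or has $w_j=0$;*
- *(b) $\gamma>0$, $v=w=0$, and $c=\mu(\{x_1,\dots,x_M\})$.*

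**(IV)** *$\phi$ follows at most one pattern. If it follows one, then*
$$\mathcal L(\phi)=(1-\gamma)^p\Big(\sum_{i=0}^ne_ia_i\Big)^{1-p}.$$

For $p=2$, this loss is $(1-\gamma)^2/\sum_ie_i^2V_i^{-1}$. The dead networks of [1] correspond to the ReLU pattern with a single block containing all the data. All other patterns occur as well.

**Corollary 2.5.**

*(i) Every pattern with $\min\{M-2,\,4n+4\}\le N$ is followed by a non-global local minimum.*

*(ii) If $M\ge3$ and $N\ge M-2$, then the number of vectors $(f_\phi(x_m))_m$ produced by non-global local minima is*
$$2^{M-2}-2^{M/2-1}\cos(\pi M/4)\quad\text{if }\gamma=0,\qquad\qquad 2^{M-2}-2\quad\text{if }\gamma>0 .$$

### 2.4 Ingredients for the proof

Let $\psi(z)=\operatorname{sign}(z)|z|^{p-1}$. For a residual $(r_m)_m\in\mathbb R^M$, put $u_m=\psi(r_m)$ and

$$\Psi(w,b)=\sum_mu_m\rho(wx_m+b),\qquad R(t)=\sum_mu_m(t-x_m)_+,\qquad \Lambda=-\frac1{1-\gamma}\sum_mu_mx_m ,$$

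where $w,b,t\in\mathbb R$. The one-sided derivatives of $R$ are the partial sums

$$R'(t-)=\sum_{x_m<t}u_m,\qquad R'(t+)=\sum_{x_m\le t}u_m .$$

Suppose that $\sum_mu_m=0$. Then $R=0$ on $(-\infty,x_1]$ and $R=(1-\gamma)\Lambda$ on $[x_M,\infty)$. From $\rho(z)=z+(1-\gamma)(-z)_+=\gamma z+(1-\gamma)z_+$, we obtain

$$\Psi(w,-wt)=(1-\gamma)|w|\cdot\begin{cases}R(t)-\Lambda&\text{if }w>0,\\ R(t)+\gamma\Lambda&\text{if }w<0.\end{cases}\tag{2.2}$$

Moreover, $\Psi(0,b)=0$ for all $b$, and near a point $(0,b_0)$ with $b_0\ne0$,

$$\Psi(w,b)=-(1-\gamma)\Lambda w\cdot\begin{cases}1&\text{if }b_0>0,\\ \gamma&\text{if }b_0<0.\end{cases}\tag{2.3}$$

So if $\Lambda\ne0$, then $\Psi$ takes both signs in every neighborhood of $(0,b_0)$, also for $b_0=0$. The only exception is $\gamma=0>b_0$, in which case $\Psi$ vanishes near $(0,b_0)$.

**Lemma 2.6.** *Define $u$ and $\Psi$ from the residual of $\phi$.*

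*(i) $\phi$ is critical if and only if $\sum_mu_m=0$ and, for all $j$, we have $\Psi(w_j,b_j)=0$ and $v_j\Psi\ge0$ near $(w_j,b_j)$.*

*(ii) $\phi$ is a local minimum if and only if it is critical and $\Psi=0$ near $(w_j,b_j)$ for every flat neuron $j$.*

*Proof.* The one-sided derivative of $\mathcal L/p$ in the direction $(\dot w,\dot b,\dot v,\dot c)$ is

$$\dot c\sum_mu_m+\sum_j\dot v_j\Psi(w_j,b_j)+\sum_jv_j\Psi'(w_j,b_j;\dot w_j,\dot b_j).$$

Since $\Psi$ is piecewise linear, its small increments equal its directional derivatives. This gives (i).

At a local minimum, a small change of $(w_j,b_j)$ in a flat neuron yields another local minimum with the same residual. So the condition in (ii) is necessary by (i). Conversely, if it holds, then convexity of $|\cdot|^p$ gives, for all $\phi'$ near $\phi$,

$$\mathcal L(\phi')-\mathcal L(\phi)\ge p\sum_mu_m\big(f_{\phi'}(x_m)-f_\phi(x_m)\big)=p\sum_jv_j'\Psi(w_j',b_j')\ge0 .\qquad\square$$

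By (2.2), the position of a neuron at a critical point is governed by the level sets of $R$. The next lemma describes them.

**Lemma 2.7.** *Suppose a residual vanishes outside of disjoint blocks $B_0,\dots,B_n$ and equals $d_i(x-\mu_i)$ on $B_i$, where $d_i\ne0$.*

*(i) We have $\sum_mu_m=0$. On $[\min B_i,\max B_i]$, the function $R$ is strictly monotone with total increment $-\psi(d_i)V_i$. Outside of these intervals, it is locally constant.*

*(ii) For the residual of a pattern, $\Lambda=\lambda^{p-1}$ and $\sum_m|r_m|^p=(1-\gamma)\Lambda$. Furthermore, $-\gamma\Lambda\le R\le\Lambda$. The upper bound is attained exactly on the closures of the gaps of orientation $1$, and the lower bound exactly on the closures of the gaps of orientation $-1$.*

*Proof.* The center satisfies $\sum_{x\in B_i}\psi(x-\mu_i)=0$. Hence, the $u_m$ on $B_i$ form a strictly monotone sequence with sum zero. Their proper partial sums therefore have a fixed non-zero sign, while $R'=0$ between and beyond the blocks. The increment across $B_i$ is $-\sum_{x_m\in B_i}u_m(x_m-\mu_i)=-\psi(d_i)V_i$.

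For a pattern, this increment is $-\sigma_ie_i\lambda^{p-1}$. By the choice of the weights, $R$ starts at $0$, equals $\lambda^{p-1}$ on the gaps of orientation $1$ and $-\gamma\lambda^{p-1}$ on the other gaps, and ends at $(1-\gamma)\lambda^{p-1}$. Thus, $\Lambda=\lambda^{p-1}$, and the level sets are as claimed. Finally, $\sum_m|r_m|^p=\lambda^p\sum_ie_ia_i=(1-\gamma)\lambda^{p-1}$. $\square$

### 2.5 The residual of a critical point

**Lemma 2.8.** *A critical point $\phi$ with $\mathcal L(\phi)>0$ follows a pattern or is as in Theorem 2.4.(III)(b).*

*Proof.* Write $r(x)=f_\phi(x)-x$. Lemma 2.6 gives $\sum_mu_mf_\phi(x_m)=0$. Hence,

$$\mathcal L(\phi)=\sum_mu_mr(x_m)=(1-\gamma)\Lambda,\tag{2.4}$$

and $\Lambda>0$. Let $t_1<\dots<t_K$ be the distinct breakpoints of the non-flat neurons, and set $t_0=-\infty$ and $t_{K+1}=\infty$. By Lemma 2.6 and (2.2), we have $R(t_k)\in\{\Lambda,-\gamma\Lambda\}$ for $1\le k\le K$. Moreover, a neuron with breakpoint $t_k$ forces a local minimum of $R$ at $t_k$ if $v_j>0$, and a local maximum if $v_j<0$. In particular,

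$$R'(t_k-)\,R'(t_k+)\le0 .\tag{2.5}$$

This also holds at $t_0$ and $t_{K+1}$, where we read both derivatives as $0$.

We claim that equality holds in (2.5). Suppose $R'(t_k-)>0>R'(t_k+)$. Then $t_k$ is a data point with $r(t_k)<0$. All non-flat neurons with this breakpoint have $v_j<0$, so the slope of $r$ drops at $t_k$. Hence, $r$ is negative on all of $[t_k,t_{k+1}]$ or on all of $[t_{k-1},t_k]$. In the first case, both partial sums at $t_{k+1}$ are negative. In the second case, both partial sums at $t_{k-1}$ are positive. Either conclusion contradicts (2.5). The case $R'(t_k-)<0<R'(t_k+)$ is excluded in the same way with all signs reversed.

By the claim, we can cut the data at $t_1,\dots,t_K$ into possibly empty sets $D_k\subseteq[t_k,t_{k+1}]$, $0\le k\le K$, on each of which $u$ sums to zero. If $t_k$ is a data point, it goes to $D_k$ when $R'(t_k-)=0$ and to $D_{k-1}$ otherwise.

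Let $B_0,\dots,B_n$ be those sets $D_k$ on which $r$ does not vanish identically. There is at least one. On each $B_i$, the function $r$ is affine and takes both signs. So $B_i$ is a block, and since $u$ sums to zero on it, $r=d_i(x-\mu_i)$ there with $d_i\neq0$.

Lemma 2.7.(i) now applies. For $1\le i\le n$, the interval $[\max B_{i-1},\min B_i]$ contains some $t_k$, so $R$ equals $\Lambda$ or $-\gamma\Lambda$ on it. These values alternate because $R$ is strictly monotone across each block. We distinguish three cases.

- If $\gamma=0$, then $R$ starts at $0$, ends at $\Lambda$, and switches between these two values across each block. So $n$ is even, and we set $\sigma=1$.
- If $\gamma>0$ and $K\ge1$, then $\sum_mu_m(t_1-x_m)_+=R(t_1)\ne0$ and $\sum_mu_m(x_m-t_K)_+=R(t_K)-(1-\gamma)\Lambda\ne0$. So $D_0$ and $D_K$ are among the blocks, which gives $n\ge1$, $x_1\in B_0$, and $x_M\in B_n$. We set $\sigma=1$ if $R(\max B_0)=\Lambda$ and $\sigma=-1$ otherwise.
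- If $\gamma>0$ and $K=0$, then all neurons are flat by (2.3) and Lemma 2.6. Thus, $f_\phi=c$, and $c$ is the center of the data. As $0\le R\le(1-\gamma)\Lambda$, formula (2.2) forces $w=0$. This is Theorem 2.4.(III)(b).

In the first two cases, we have found a pattern, and the increment of $R$ across $B_i$ is $-\sigma_ie_i\Lambda$. Comparing with Lemma 2.7.(i) gives $d_i=\sigma_ia_i\Lambda^{1/(p-1)}$. Then (2.4) reads $\Lambda^{p/(p-1)}\sum_ie_ia_i=(1-\gamma)\Lambda$. So $\Lambda^{1/(p-1)}=\lambda$, and $\phi$ follows the pattern. $\square$

In the converse direction, the orientations determine the affine part of the network, and we have to check that it comes out right.

**Lemma 2.9.** *Fix a pattern. Let $g\colon\mathbb R\to\mathbb R$ be continuous and piecewise affine with at most $N$ kinks, all lying in gaps, and suppose $(g(x_m))_m$ is the residual of the pattern. Then there is a network with only interior neurons such that $f_\phi(x)=x+g(x)$ for all $x$.*

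*Proof.* Place an interior neuron at each kink, and choose $v_j$ to match the change of slope. Let the remaining neurons be flat and interior. For a suitable $c$, we then have $f_\phi(x)=g(x)+\kappa x$ with some $\kappa\in\mathbb R$.

Define $u$ and $\Psi$ from the residual of the pattern. By (2.2) and Lemma 2.7, $\Psi(w_j,b_j)=0$ for all $j$. Hence,

$$0=\sum_mu_mf_\phi(x_m)=\sum_m|g(x_m)|^p+\kappa\sum_mu_mx_m=(1-\kappa)(1-\gamma)\Lambda ,$$

and $\kappa=1$. $\square$

### 2.6 Completion of the proof of Theorem 2.4

*Proof of Theorem 2.4.* As in [1], item (I) holds because $\mathcal L$ is strictly convex in $c$. By Lemma 2.7, the blocks of a pattern and its sign can be read off from $R$. The same lemma gives the loss, which proves (IV).

Suppose $\phi$ follows a pattern. We evaluate the conditions of Lemma 2.6 for each neuron. If $w_j\ne0$, then by (2.2) and Lemma 2.7, $\Psi(w_j,b_j)=0$ exactly if the neuron is interior or marginal.

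- Near an interior neuron, $\Psi$ vanishes. So all conditions are met.
- Near a marginal neuron, $w_j\Psi\le0$, and $\Psi$ vanishes on no neighborhood. So criticality amounts to $v_jw_j\le0$, and local minimality to $v_jw_j<0$.
- If $w_j=0$, then by (2.3) all conditions are met when $\gamma=0>b_j$. Otherwise, criticality amounts to $v_j=0$, and local minimality fails.

By the argument in the last item, the networks in (III)(b) are critical and are not local minima. Together with Lemma 2.8, this proves (II) and (III). $\square$

*Proof of Corollary 2.5.* Take the data points as nodes, with the residual of the pattern as values. Move each endpoint of a block, other than $x_1$ and $x_M$, slightly into the adjacent gap along the line $\ell_i$ of that block. Let $g$ interpolate the nodes linearly, without kinks at $x_1$ and $x_M$. All kinks of $g$ lie in gaps. There are at most $M-2$ of them, at most four in each bounded gap, and at most two in each unbounded gap. So Lemma 2.9 and Theorem 2.4 give (i).

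For (ii), it remains to count patterns. The blocks are determined by their $2n+2$ distinct endpoints. This gives $\sum_{k\equiv2\ (\mathrm{mod}\ 4)}\binom Mk$ patterns for $\gamma=0$ and $2\sum_{n\ge1}\binom{M-2}{2n}$ patterns for $\gamma>0$. These sums have the stated values. $\square$

## 3. From local minima to spurious valleys

A local minimum may lie on a plateau from whose edge the loss can be decreased. In this section, we determine the local minima for which there is no such way out.

### 3.1 Classification of the traps

A *descent path* is a continuous path $[0,1]\to\mathbb R^{3N+1}$ along which $\mathcal L$ is non-increasing. We call $\phi$ a *trap* if $\mathcal L(\phi)>0$ and the loss is constant along every descent path starting at $\phi$. Following [16], a *spurious valley* is a connected component of a set $\{\mathcal L\le E\}$ that contains no global minimum.

**Definition 3.1.** A pattern is *rigid* if its blocks cover all data points and, for $1\le i\le n$, the lines $\ell_{i-1}$ and $\ell_i$ cross in $G_i$. The latter means that

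$$q_i:=\frac{a_{i-1}\mu_{i-1}+a_i\mu_i}{a_{i-1}+a_i}\in G_i .$$

**Theorem 3.2.** *The following hold.*

**(I)** *From every network, there is a descent path to a global minimum or to a trap.*

**(II)** *$\phi$ is a trap if and only if it follows a rigid pattern with $n=N$ and has one interior neuron in each of $G_1,\dots,G_N$. The neuron in $G_i$ then has breakpoint $q_i$ and satisfies $v_jw_j=\lambda(a_{i-1}+a_i)/(1-\gamma)$.*

**(III)** *$\mathcal L$ has a spurious valley if and only if there is a rigid pattern with $n=N$. Every such pattern is followed by a trap, and every trap minimizes $\mathcal L$ on a spurious valley with non-empty interior.*

**Corollary 3.3.** *If $M<2N+2$, or if $\gamma=0$ and $N$ is odd, then $\mathcal L$ has no spurious valley for any data, and every network is joined to a global minimum by a descent path. In all other cases, $\mathcal L$ has a spurious valley for a non-empty open set of data $(x_1,\dots,x_M)$.*

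### 3.2 Descent paths

For signs $s_j,\tau_{jm}\in\{-1,1\}$, consider the *cell*

$$C=\{\phi:\ s_jv_j\ge0\text{ and }\tau_{jm}(w_jx_m+b_j)\ge0\text{ for all }j,m\}.$$

The finitely many cells are closed and cover the parameter space. Let $\kappa_{jm}=1$ if $\tau_{jm}=1$ and $\kappa_{jm}=\gamma$ otherwise. On $C$, we have $\mathcal L=F\circ\Theta$, where $\Theta(\phi)=((|v_j|w_j)_j,(|v_j|b_j)_j,c)$ and $F$ is the convex function

$$F(w,b,c)=\sum_m\Big|c+\sum_js_j\kappa_{jm}(w_jx_m+b_j)-x_m\Big|^p.\tag{3.1}$$

**Lemma 3.4.** *Theorem 3.2.(I) holds, and every trap is a local minimum.*

*Proof.* Every point of a cell $C$ can be joined to $C'=\{\phi\in C:v=s\}$ without changing its realization. Indeed, we rescale each non-flat neuron. For a flat neuron, we first shrink $(w_j,b_j)$ to zero and then move $v_j$ to $s_j$.

In the coordinates $(w,b,c)$, the set $C'$ is a polyhedral cone on which $(f_\phi(x_m))_m$ is linear. A linear image of a polyhedral cone is closed, so $\mathcal L$ attains its minimum on $C'$. By convexity, the segment from any point of $C'$ to a minimizer is a descent path. Thus, from every point of $C$, there is a descent path to a minimizer of $\mathcal L$ on $C$.

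Given $\phi$, consider the cells that can be reached from $\phi$ by a descent path. Choose one with the smallest minimal loss, and descend to a minimizer on it. No descent path can lower the loss further, which proves Theorem 3.2.(I).

If $\phi$ is not a local minimum, then it does not minimize $\mathcal L$ on one of the cells containing it. So it is not a trap. $\square$

The next lemma is the main step. Unless the network is as in Theorem 3.2.(II), we deform it at constant loss until it violates Theorem 2.4.(II).

**Lemma 3.5.** *A trap follows a pattern whose blocks cover all data points. It has one interior neuron in each bounded gap and no other neurons.*

*Proof.* By Lemma 3.4 and Theorem 2.4, a trap $\phi$ follows a pattern. Any network reached from $\phi$ by a path with constant residual is again a trap, and hence a local minimum following the same pattern. By Theorem 2.4.(II), such a path can never produce

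- **(F1)** a neuron with $w_j=b_j=0$, or
- **(F2)** a neuron with $v_jw_j>0$ whose breakpoint is an endpoint of a gap.

*Step 1: normalization.* If the contribution of a neuron vanishes on all data points, then shrinking $(w_j,b_j)$ to zero produces (F1). So all neurons are non-flat, are interior or marginal, and have their breakpoints in $(x_1,x_M)$. After rescaling, we may assume $(1-\gamma)|v_j|=1$. With $s_j=\operatorname{sign}(v_j)$ and $\theta_j(x)=w_jx+b_j$, we have

$$f_\phi=c+\frac\gamma{1-\gamma}\sum_js_j\theta_j+\sum_js_j(\theta_j)_+ .$$

For two neurons $j\neq k$ and an affine function $h$, we use the move

$$\theta_j\to\theta_j+t\,s_jh,\qquad\theta_k\to\theta_k-t\,s_kh,\qquad t\in[0,1].\tag{3.2}$$

It preserves the residual provided that, at each data point where $h\ne0$, the two functions are both non-negative or both non-positive throughout.

The reflection $x\mapsto-x$, $(w,b,v,c)\mapsto(-w,b,-v,-c)$ preserves the loss and reverses the orientations of the gaps. So it suffices to study a gap $G$ of orientation $1$. Its left endpoint $y$ is the last point of a block whose line $\ell$ is decreasing and is negative on $\overline G$. If $y=x_M$, then $G$ contains no data point and $\overline G$ contains no breakpoint. Assume from now on that $y<x_M$, and let $y'$ be the next data point.

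All neurons with breakpoint in $\overline G$ have $w_j>0$. Summing over these neurons, we have

$$r(x):=f_\phi(x)-x=\ell(x)+\sum_js_j\,\theta_j(x)_+\qquad\text{for }x\in\overline G.\tag{3.3}$$

*Step 2: a closed interval between two consecutive data points of $\overline G$ contains the breakpoint of at most one neuron of each sign $s_j$.* If $j,k$ were two such neurons with $s_j=s_k$, then (3.2) with $h=s_k\theta_k$ would preserve the residual and produce (F1).

*Step 3: the interval $[y,y']$ contains the breakpoint of at most one neuron.* Otherwise, by Step 2, there are exactly two, with $s_j=1$ and $s_k=-1$. Apply (3.2) with

$$h(y)=\min\{-\theta_j(y),-\theta_k(y)\},\qquad h(y')=-\min\{\theta_j(y'),\theta_k(y')\}.$$

Both functions remain non-positive at $y$ and non-negative at $y'$, so the residual is preserved. After the move, one of them vanishes at $y$, and one of them vanishes at $y'$.

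If $\theta_j(y)=0$, we have (F1) or (F2). So $\theta_j(y)<0=\theta_k(y)$. To avoid (F1), we need $\theta_k(y')>0$, and hence $\theta_j(y')=0$. Now (3.3) gives $r(y')<0$. So $y'$ belongs to a block and is the right endpoint of $G$. This is (F2) for neuron $j$.

*Step 4: $y'$ is the right endpoint of $G$.* Suppose instead that $y'\in G$, so that $r(y')=0>\ell(y')$. By (3.3) and Step 3, there is exactly one neuron $j$ with breakpoint in $[y,y']$. It satisfies $s_j=1$ and $\theta_j(y')=-\ell(y')>0$.

Let $h$ be the affine function with $h(y)=-\theta_j(y)\ge0$ and $h(y')=0$. Replacing $\theta_j$ by $\theta_j+h$ moves the breakpoint to $y$, which is (F2). It remains to do this with constant residual. If $y'=x_M$, then $\gamma=0$, and the path $\theta_j+th$ already has this property.

Otherwise, let $y''\in\overline G$ be the data point after $y'$. It lies in $G$ or is the first point of a block with an increasing line. So $r(y'')\le0$. The affine function $\ell+\theta_j+h$ is negative at $y$ and zero at $y'$, hence positive at $y''$. Therefore,

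$$r(y'')-\ell(y'')-\theta_j(y'')<h(y'')\le0 .$$

By (3.3), there is a neuron $k$ with $s_k=-1$ and breakpoint in $(y',y'')$. It is unique by Step 2, so the left-hand side is at least $-\theta_k(y'')$. Thus, $\theta_k+th$ is negative at $y'$ and positive at $y''$ for all $t\in[0,1]$.

In the move (3.2), both functions are now non-positive at all data points up to $y$ and non-negative from $y''$ on. Since $h(y')=0$, the move preserves the residual. It produces (F2), a contradiction.

*Step 5: conclusion.* By Step 4, no gap contains a data point. The lines on the two sides of a bounded gap have different slopes. So by Step 3, its closure contains the breakpoint of exactly one neuron. This neuron has $v_jw_j>0$ and is therefore interior. By Step 1, there are no other neurons. $\square$

### 3.3 Completion of the proof of Theorem 3.2

*Proof of Theorem 3.2.* Item (I) is Lemma 3.4. If $\phi$ is a trap, then Lemma 3.5 gives $n=N$. The function $f_\phi(x)-x$ passes from $\ell_{i-1}$ to $\ell_i$ at the only breakpoint in $G_i$. So this breakpoint is $q_i$, the pattern is rigid, and comparing slopes gives the value of $v_jw_j$.

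Conversely, suppose $\phi$ follows a rigid pattern with $n=N$ and has one interior neuron in each of $G_1,\dots,G_N$. It is a non-global local minimum by Theorem 2.4. All $v_j$ and all $w_jx_m+b_j$ are non-zero. Let $s_j$ and $\tau_{jm}$ be their signs, and let $U$ be the open set of networks with the same signs.

We claim that the linear map $(w,b,c)\mapsto\big(c+\sum_js_j\kappa_{jm}(w_jx_m+b_j)\big)_m$ in (3.1) is injective. On each block, its values are those of an affine function of $x_m$. For an element of the kernel, this function vanishes identically because a block has at least two points. The functions of consecutive blocks differ by $\pm(1-\gamma)(w_jx+b_j)$, where $j$ is the neuron between them. So $w=b=0$, and then $c=0$.

Hence, $F$ is strictly convex and coercive, and its unique minimizer is $\Theta(\phi)$. If $E>\mathcal L(\phi)$ is close enough to $\mathcal L(\phi)$, then $\tau_{jm}(w_jx_m+b_j)>0$ for all $j,m$ on the set $\{F\le E\}$. It follows that

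$$\{\phi':\ s_jv_j'\ge0\text{ for all }j,\ F(\Theta(\phi'))\le E\}=U\cap\{\mathcal L\le E\}.$$

The left-hand side is closed, and the right-hand side is relatively open in $\{\mathcal L\le E\}$. So this set contains the component of $\phi$ in $\{\mathcal L\le E\}$, and $\mathcal L\ge\mathcal L(\phi)>0$ on it. That component is a spurious valley containing a neighborhood of $\phi$, and $\phi$ is a trap. This proves (II) and the last assertion of (III).

Given a rigid pattern with $n=N$, apply Lemma 2.9 to the function that passes from $\ell_{i-1}$ to $\ell_i$ at $q_i$ for each $i$. This yields a trap and hence a spurious valley. Conversely, a descent path cannot leave a spurious valley, so every spurious valley contains a trap by (I). $\square$

*Proof of Corollary 3.3.* A pattern with $n=N$ requires $M\ge2N+2$, and for $\gamma=0$ it requires $N$ to be even. This gives the first statement.

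In the remaining cases, take $\sigma=1$ and any finite sets $B_0,\dots,B_N\subset\mathbb R$ with at least two points each and $M$ points in total. The numbers $a_i$ are invariant under translations of these sets. Translate them so that $\mu_i-\mu_{i-1}=A/a_{i-1}+A/a_i$ for some $A>0$. Then $q_i=\mu_{i-1}+A/a_{i-1}=\mu_i-A/a_i$. For large $A$, the sets therefore form a rigid pattern. Rigidity persists under small perturbations of the data. $\square$

## 4. Classification for equally spaced data

We now take $x_m=(m-\frac12)/M$. For $p=2$, the function $\mathcal L/M$ is then the midpoint rule for the true loss $\int_0^1(f_\phi(x)-x)^2\,dx$ studied in [1].

### 4.1 Existence of spurious valleys

**Theorem 4.1.** *Let $\gamma=0$. Then the following hold.*

**(I)** *If $1<p\le2$, then $\mathcal L$ has a spurious valley if and only if $N+1$ is odd, divides $M$, and is smaller than $M$. In that case, up to permuting and positively rescaling neurons, the only trap is the network*

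$$f_\phi(x)=\frac12+\frac2{N+1}\sum_{i=1}^N(-1)^{i+1}\Big((-1)^{i+1}\Big(x-\frac i{N+1}\Big)\Big)_+ .\tag{4.1}$$

**(II)** *If $p>2$, then $\mathcal L$ has a spurious valley if and only if $N$ is even and $M\ge2N+2$.*

By [1, Theorem 2.4 and Corollary 2.7], the networks in (4.1) are exactly the saddle points of lowest true loss at the even width $N$. So these saddle points are bottoms of spurious valleys on arbitrarily fine grids, and on other arbitrarily fine grids there is no spurious valley at all. For $p=2$ and fixed $N$, the valleys of $\mathcal L/M$ become shallow as $M\to\infty$, since $\mathcal L/M$ converges to the true loss locally uniformly.

**Theorem 4.2.** *Let $\gamma\in(0,1)$, $p=2$, and $\sigma\in\{-1,1\}$. Let $e_0,\dots,e_N$ be the weights belonging to $\sigma$ and $n=N$, and put $\delta=\sum_{i=0}^N\sqrt{e_i}$. Let $\mathcal M$ be the set of those $M$ for which some trap follows a pattern with sign $\sigma$.*

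**(I)** *If $N\le2$, then $\mathcal M$ has natural density $1$. If, in addition, $\gamma$ is irrational, then $\mathcal M$ contains all sufficiently large integers.*

**(II)** *If $N\ge3$, then $\mathcal M$ has natural density $1-(N-2)\sqrt{1+\gamma}/\delta$.*

In particular, at every width, leaky ReLU networks have spurious valleys for a set of grid sizes of positive lower density. For small $\gamma$, their true loss has no non-global local minimum at all [1, Theorem 3.5].

### 4.2 Rigid patterns on a grid

Rigidity is invariant under translating and dilating the data, so in checking it we may take the spacing to be $1$. A block with $k$ points has its midpoint as center, and $V$ equals

$$S_p(k)=\sum_{l=1}^k\Big|l-\frac{k+1}2\Big|^p,\qquad\text{where}\qquad S_2(k)=\frac{(k-1)k(k+1)}{12}.$$

Consider a pattern whose blocks cover the data and have sizes $k_0,\dots,k_n$. The increasing function $t\mapsto a_{i-1}(t-\mu_{i-1})-a_i(\mu_i-t)$ vanishes at $q_i$. Evaluating it at the endpoints of $G_i$ shows that $q_i\in G_i$ if and only if

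$$a_{i-1}(k_{i-1}-1)<a_i(k_i+1)\qquad\text{and}\qquad a_{i-1}(k_{i-1}+1)>a_i(k_i-1).$$

For $k\ge2$, let $J_k$ be the open interval $S_p(k)^{-1/(p-1)}\cdot(k-1,\,k+1)$. The pattern is thus rigid if and only if

$$e_{i-1}^{1/(p-1)}J_{k_{i-1}}\cap e_i^{1/(p-1)}J_{k_i}\ne\emptyset\qquad\text{for }1\le i\le n.\tag{4.2}$$

For $p=2$, we have $J_k=\big(\frac{12}{k(k+1)},\frac{12}{k(k-1)}\big)$, so consecutive intervals touch without overlapping. The next lemma shows that this is the borderline case.

**Lemma 4.3.** *If $1<p\le2$, the intervals $J_2,J_3,\dots$ are pairwise disjoint. If $p>2$, then $J_k\cap J_{k+1}\ne\emptyset$ for all $k\ge2$.*

*Proof.* Put $Q=S_2(k+1)/S_2(k)=(k+2)/(k-1)>1$. Then

$$\sup J_{k+1}\le\inf J_k\iff S_p(k+1)/S_p(k)\ge Q^{p-1}.\tag{4.3}$$

Let $z^k$ be the vector with entries $(l-\frac{k+1}2)^2/S_2(k)$, $1\le l\le k$, padded with zeros. Its entries sum to $1$. We claim that, for every $j$, the sum of the $j$ largest entries of $z^k$ is at least the corresponding sum for $z^{k+1}$.

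For even $j\le k$, this sum is $1-S_2(k-j)/S_2(k)$. So we need $S_2(k+1-j)\ge Q\,S_2(k-j)$. This holds because $(l+2)/(l-1)$ is decreasing in $l\ge2$ and $S_2(0)=S_2(1)=0$. For even $j>k$, the sum is $1$. Since the positive entries come in equal pairs, the claim for odd $j$ follows by averaging.

Thus, $z^k$ majorizes $z^{k+1}$. By the majorization inequality [5, Theorem 108], $\sum_l\chi(z^k_l)\ge\sum_l\chi(z^{k+1}_l)$ for every continuous convex function $\chi$. Taking $\chi(z)=\pm z^{p/2}$ gives

$$\frac{S_p(k+1)}{S_p(k)}\ge Q^{p/2}\ge Q^{p-1}\quad\text{if }p\le2,\qquad\qquad\frac{S_p(k+1)}{S_p(k)}\le Q^{p/2}<Q^{p-1}\quad\text{if }p>2 .$$

By (4.3), this settles the case $p\le2$. For $p>2$, it gives $\sup J_{k+1}>\inf J_k$. We also have $\inf J_{k+1}<\sup J_k$ because $S_p$ is increasing. $\square$

### 4.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By Theorem 3.2, we have to find the rigid patterns with $n=N$. They require $N$ to be even, and all their weights equal $1$.

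Let $p\le2$. By (4.2) and Lemma 4.3, rigidity means that the data are divided into $N+1$ blocks of the same size $k\ge2$. This is the divisibility condition. In the coordinates $x_m=(m-\frac12)/M$, we then have

$$\mu_i=\frac{i+1/2}{N+1},\qquad q_i=\frac i{N+1},\qquad\lambda a_i=\frac1{N+1}.$$

So Theorem 3.2.(II) yields the neurons in (4.1). Their sum vanishes at $\mu_{N/2}=\frac12$ by symmetry, and $f_\phi(\frac12)=\frac12$. Hence, $c=\frac12$.

Let $p>2$. The conditions are necessary by Corollary 3.3. If they hold, divide the data into $N+1$ blocks of sizes $\lfloor M/(N+1)\rfloor$ and $\lceil M/(N+1)\rceil$, in any order. This pattern is rigid by (4.2) and Lemma 4.3. $\square$

*Proof of Theorem 4.2.* Consider two adjacent blocks of sizes $l,k\ge2$, and let $\eta$ be the weight of the first divided by that of the second. For $p=2$, condition (4.2) reads

$$l(l+1)>\eta\,k(k-1)\qquad\text{and}\qquad l(l-1)<\eta\,k(k+1).\tag{4.4}$$

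For $\eta=1$, this means $l=k$. For $\eta\ne1$, let $\nu_\eta(k)$ be the unique integer $l\ge1$ with $l(l-1)\le\eta k(k-1)<l(l+1)$. The function $\nu_\eta$ is non-decreasing, and $\nu_\eta(k)=\sqrt\eta\,k+O(1)$. Call $k$ *exceptional* if $\eta k(k+1)=l(l-1)$ for some integer $l$. For large non-exceptional $k$, the solutions of (4.4) are exactly the integers

$$\nu_\eta(k)\le l\le\nu_\eta(k+1).\tag{4.5}$$

There is no exceptional $k$ if $\eta$ is irrational. In general, the exceptional $k$ have density zero. Indeed, they give integer points on the graph of

$$k\mapsto\tfrac12+\sqrt{\eta(k+\tfrac12)^2+\tfrac14(1-\eta)},\qquad k\ge2 .$$

This function has bounded slope and is strictly convex or strictly concave. So the differences of consecutive integer points are distinct vectors of bounded slope. If there are infinitely many, their first coordinates tend to infinity.

Let $N=1$ and $\eta=e_0/e_1\in\{\gamma,1/\gamma\}$. By (4.5), a large non-exceptional size $k$ of $B_1$ produces exactly the values $M$ with $k+\nu_\eta(k)\le M<(k+1)+\nu_\eta(k+1)$. These ranges are consecutive and have bounded length. This proves (I) for $N=1$.

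Let $N\ge2$. The blocks $B_1,\dots,B_{N-1}$ of a rigid pattern have equal weights and hence a common size $k$. The outer blocks obey (4.4) with $\eta=e_0/(1+\gamma)$ and $\eta'=e_N/(1+\gamma)$, respectively. Both ratios differ from $1$, and both are irrational if $\gamma$ is. Put

$$M_k=(N-1)k+\nu_\eta(k)+\nu_{\eta'}(k)=\frac{\delta\,k}{\sqrt{1+\gamma}}+O(1).$$

Every $M$ produced by the size $k$ lies in $[M_k,M_{k+1})$. If $k$ is large and exceptional for neither ratio, then by (4.5) it produces exactly the values

$$M_k\le M\le M_{k+1}-(N-1).$$

So exactly $N-2$ integers of $[M_k,M_{k+1})$ are missing from $\mathcal M$. Since $M_{k+1}-M_k$ is bounded, the exceptional $k$ affect only a set of density zero. This proves (I) for $N=2$, as well as (II). $\square$
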